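# The Capacity of Multilevel Threshold Functions with Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We count the Boolean functions of $n$ variables that one threshold element with at most $k$ thresholds can realize. With $N=2^n$, Olafsson and Abu-Mostafa bounded this number essentially by $\binom Nk N^{\alpha n}$, where $\alpha=\log_2 3$. We find the correct exponent for every $1\le k\le N/2$. Up to a factor $2^{O(n\log n)}$, the number is the smaller of $2^N$ and $\binom Nk N^{\alpha n}$, with $\alpha$ an explicit function of $k$ and $N$. The exponent rises from $1$ to $\log_2 3$ as $k$ grows to about $N^{2/3}$, stays there until $k$ is about $N/2-N^{5/6}$, and then falls back to $1$. We also show that the least number of thresholds for almost every Boolean function is $2^{n-1}-(n+O(\log n))\sqrt{2^{n-1}\ln 2}$.

**Index Terms**—Boolean functions, information capacity, linear orderings, multilevel threshold element, parallel hyperplanes.

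## I. INTRODUCTION

A multilevel threshold element forms one weighted sum of its inputs and reverses its output each time the sum passes a threshold [1], [2]. Its capacity, the logarithm of the number of functions it can realize, has two sources. The weights arrange the inputs in a line, and the thresholds cut that line. For a fixed arrangement the cuts are easy to count. The difficulty is to tell how much is gained by varying the weights.

Let $M(n,k)$ be the number of functions on the $N=2^n$ binary inputs that can be realized with at most $k$ thresholds. The case $k=1$ is well understood. Zuev [3] proved $\log_2M(n,1)\sim n^2$. Kahn, Komlós, and Szemerédi [4] obtained $n^2-n\log_2n+O(n)$, and Xie [5] recently proved $M(n,1)\sim2\binom{N-1}{n}$.

For general $k$, Olafsson and Abu-Mostafa [1] multiplied the number of arrangements by the number of cuts. For binary inputs this gives

$$M(n,k)\le 2\cdot 3^{n^2}\sum_{l=0}^{k}\binom{N-1}{l}. \tag{1}$$

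They expressed the contribution of the weights as a factor $N^{\alpha n}$, so that (1) bounds $\alpha$ by $\log_23$. Their lower bound requires general position and does not apply to the cube. Anthony [6] later proved, for any $N$ points, the upper bound

$$2\sum_{i=0}^{n+k-1}\binom{Nk-1}{i}. \tag{2}$$

This is tight to within a constant when $n$ and $k$ are fixed. On the cube it gives $\alpha\le1+o(1)$ for $k=O(n)$, but for large $n$ it is weaker than (1) once $k\ge n^2$. Partitions of planar grids were counted in [7]. To our knowledge, the exponent for binary inputs has not been determined beyond small values of $k$.

Here we determine it for all $k\le N/2$, with matching upper and lower bounds on the capacity up to $O(n\log n)$ bits. Larger $k$ need no discussion at this precision, since one arrangement already gives at least half of all functions. The bound (1) turns out to have the right exponent in a middle range of $k$, and to be too large by a factor $2^{\Theta(n^2)}$ on either side. For $k=1$ the results of [4], [5] are more precise than ours, and we use [4] in treating small $k$.

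## II. DEFINITIONS AND PROBLEM DESCRIPTION

Let $Q=\{0,1\}^n$. Using $\pm1$ inputs instead changes nothing. An element with weight vector $w$ and thresholds $t_1\le\dots\le t_k$ realizes the two functions

$$f(x)=\pm(-1)^{\#\{i:\ t_i\le w\cdot x\}}.$$

If the values $w\cdot x$, $x\in Q$, are distinct, they list $Q$ in increasing order. We call such a list an *ordering*. The *edges* of an ordering $\pi$ are the $N-1$ unordered pairs of consecutive points. They form a path $E_\pi$. Let $c_\pi(f)$ be the number of edges on which $f$ changes sign, and put $\tau(f)=\min_\pi c_\pi(f)$. Thresholds can be moved off the attained values and $w$ can then be perturbed, so

$$M(n,k)=\#\{f:Q\to\{\pm1\}\mid\tau(f)\le k\}.$$

For $1\le k\le N/2$, define $K$ and $\beta\in[0,1]$ by

$$K=1+k\left(1-\frac{2k}{N}\right)^2=N^\beta. \tag{3}$$

With $H$ the binary entropy function, let

$$\alpha(\beta)=\begin{cases}1+\beta,&0\le\beta\le1/2,\\ \beta+H(\beta),&1/2\le\beta\le2/3,\\ \log_23,&2/3\le\beta\le1.\end{cases} \tag{4}$$

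**Theorem:** *Uniformly for $1\le k\le N/2$,*

$$\log_2M(n,k)=\min\left\{N,\ \log_2\binom Nk+\alpha(\beta)\,n^2\right\}+O(n\log n). \tag{5}$$

Throughout, $n$ is sufficiently large and all implied constants are absolute.

A *difference* is a vector $d\in\{-1,0,1\}^n$, and $|d|$ is its number of nonzero entries. It equals $y-x$ for exactly $2^{n-|d|}$ ordered pairs of points of $Q$. The quantity behind (4) is

$$D=\sum_d\min\{1,K2^{-|d|}\}=\sum_{s=0}^n\binom ns\min\{2^s,K\}. \tag{6}$$

Clearly $N\le D\le\min\{NK,3^n\}$. The maximum of $H(x)+\min\{x,\beta\}$ on $[0,1]$ is attained at $x=1/2$, $\beta$, and $2/3$ in the three ranges of (4), and it equals $\alpha(\beta)$. The entropy estimate for binomial coefficients therefore gives $\log_2D=\alpha(\beta)n+O(\log n)$. Hence (5) is equivalent to

$$M(n,k)=2^{O(n\log n)}\min\left\{2^N,\ \binom NkD^n\right\}, \tag{7}$$

where the error exponent may have either sign. We will prove this form.

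By the Schläfli–Cover bound [8], $h\ge1$ hyperplanes through the origin of $\mathbf R^n$ form at most

$$2\sum_{i=0}^{n-1}\binom{h-1}{i}\le2h^n \tag{8}$$

regions. As observed in [1], orderings correspond to regions of the $(3^n-1)/2$ hyperplanes $w\cdot d=0$. Thus there are at most $3^{n^2}$ orderings.

Put

$$\theta=\frac kN,\qquad\rho=1-2\theta,\qquad\lambda=\ln\frac{1-\theta}{\theta}.$$

To each ordering $\pi$ we attach a random function. Its first value is a fair sign, and it changes sign on each edge independently with probability $\theta$. Its distribution is

$$P_\pi(f)=u\,e^{-\lambda(c_\pi(f)-k)}=2^{-N}\prod_{\{x,y\}\in E_\pi}\bigl(1+\rho f(x)f(y)\bigr), \tag{9}$$

where $u=\frac12\theta^k(1-\theta)^{N-1-k}$. The set $A_\pi=\{f:c_\pi(f)=k\}$ has $2(1-\theta)\binom Nk$ members. Since $k$ is a mode of the binomial distribution of $c_\pi$ under $P_\pi$,

$$\frac1N\le u|A_\pi|\le1,\qquad\binom Nk\le\frac1u\le2N\binom Nk. \tag{10}$$

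## III. LOWER BOUND

We distinguish three cases: $k\le4n^{10}$; $K\ge n^{10}$; and $k\ge N/4$ with $K\le n^{10}$. They cover all $k$, because $K\ge k/4$ when $k\le N/4$.

### A. Few Thresholds

We use the bound $M(m,1)\ge2^{m^2-m\log_2m-O(m)}$ of [4, Section 4].

**Claim 1:** *If $k\le4n^{10}$, then $M(n,k)\ge\binom NkD^n2^{-O(n\log n)}$.*

*Proof:* Let $r=\lceil\log_22k\rceil=O(\log n)$, and let $F$ be the subcube on which the last $r$ variables vanish. For each single-threshold function $g$ on $F$, fix an ordering of $Q$ that lists $F$ first and in which $g$ changes sign at most once. Large positive weights on the last $r$ variables achieve this.

Choose any $k-1$ points outside $F$, and continue $g$ along the ordering, changing sign on arrival at each chosen point. The resulting function determines $g$, hence the ordering, hence the chosen points. Since $|F|\le N/(2k)$,

$$M(n,k)\ge M(n-r,1)\binom{N-|F|}{k-1}\ge M(n-r,1)\left(1-\frac1k\right)^{k-1}\binom N{k-1}.$$

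This is at least $2^{n^2-O(n\log n)}\binom Nk$. Finally, $D^n\le(NK)^n=2^{n^2+O(n\log n)}$. ∎

### B. The Main Range

The plan is borrowed from coding theory. We treat orderings as codewords and $P_\pi$ as the channel output. We bound the Bhattacharyya coefficient of two outputs, and then construct a large code greedily.

**Claim 2:** *If $\delta=|E_\pi\setminus E_\sigma|$, then*

$$\sum_f\sqrt{P_\pi(f)P_\sigma(f)}\le\exp\bigl(-2^{-15}\theta\rho^2(\delta-2)\bigr).$$

*Proof:* Discard the first and last edges of $\pi$. Among the remaining edges of $E_\pi\setminus E_\sigma$, greedily select *blocks* $\{x_i,y_i\}$, $1\le i\le h$, no two of which meet or are joined by an edge of $E_\pi\cup E_\sigma$. A block and its neighbors comprise at most 8 points, which lie on at most 16 edges of $\pi$. Hence we can take $h\ge(\delta-2)/16$.

Let $g$ be the restriction of $f$ to the points outside the blocks. Given $g$, the blocks are independent under both distributions, by (9). Let $a_i,x_i,y_i,b_i$ be consecutive in $\pi$, and call block $i$ *active* if $g(a_i)\ne g(b_i)$.

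Consider an active block, say with $g(a_i)=+1$. Let $p$ and $q$ be the conditional distributions of $(f(x_i),f(y_i))$ under $P_\pi$ and $P_\sigma$, viewed as $2\times2$ matrices. The block is not an edge of $\sigma$, so $q$ is a product distribution and $\det q=0$. On the other hand,

$$p_{++}:p_{+-}:p_{--}:p_{-+}=1:1:1:e^{-2\lambda}.$$

Since $1-e^{-\lambda}\ge\rho$,

$$\|p-q\|_1\ge|\det p-\det q|=\frac{1-e^{-2\lambda}}{(3+e^{-2\lambda})^2}\ge\frac\rho{16}.$$

Writing $B=\sum\sqrt{pq}$, the Cauchy–Schwarz inequality gives $\|p-q\|_1^2\le4(1-B^2)$. Thus $B^2\le1-2^{-10}\rho^2$ for an active block, while $B\le1$ for every block.

Let $X(g)$ count the active blocks. Under $P_\pi$ the blocks are active independently, since these events depend on disjoint triples of edges. Each has probability $(1-\rho^3)/2\ge\theta$. Therefore the sum in the claim is at most

$$\sum_g\sqrt{P_\pi(g)P_\sigma(g)}\,(1-2^{-10}\rho^2)^{X(g)/2}\le\Bigl(\mathbf E_\pi(1-2^{-10}\rho^2)^X\Bigr)^{1/2}\le e^{-2^{-11}\theta\rho^2h}.\qquad∎$$

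To construct orderings we use a standard property of random subset sums. Let $w$ be uniform in $[0,1)^m$.

**Independence property:** *If $d_1,\dots,d_j$ are linearly independent integer vectors, the numbers $w\cdot d_i$ modulo 1 are independent and uniform.*

Indeed, all their nontrivial joint Fourier coefficients vanish.

Let $\nu$ be a measure on the nonzero vectors of $\{-1,0,1\}^m$ with $\nu(-d)=\nu(d)$, and let $I$ be an interval of length $|I|<1$. Define

$$\nu_w(d)=\frac{\nu(d)}{|I|}\,\mathbf 1[w\cdot d\in I\bmod1],$$

and write $\nu(\chi)=\sum_d\nu(d)\chi(d)$. Two of these vectors are linearly independent unless they are equal or opposite. Hence, for $|\chi|\le1$,

$$\mathbf E\,\nu_w(\chi)=\nu(\chi),\qquad\operatorname{Var}\nu_w(\chi)\le\frac2{|I|}\sum_d\nu(d)^2. \tag{11}$$

We always exclude the null set of $w$ for which some nonzero difference has $w\cdot d\in\mathbf Z$.

**Claim 3:** *If $K\ge n^{10}$, there is a set $\mathcal W$ of at least $D^n2^{-O(n\log n)}$ orderings such that any two distinct members satisfy*

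$$|E_\pi\setminus E_\sigma|\ge\frac{n^5N}{128K}.$$

*Proof:* Let $r=\lceil\log_2n\rceil$ and $m=n-r-1$, so that $2^m\ge N/(4n)$. Write a point of $Q$ as $(j,x,b)$, where $j\in\{0,\dots,2^r-1\}$ is encoded in binary, $x\in\{0,1\}^m$, and $b\in\{0,1\}$. For $w\in[0,1)^m$, let $\pi_w$ order $Q$ by

$$j+w\cdot x+\eta b,$$

where $\eta>0$ is so small that $(j,x,1)$ always immediately follows $(j,x,0)$. The variables in $j$ will turn closeness modulo 1 into adjacency. The variable $b$ will ensure that reversing two neighbors destroys an edge.

Choose $s$ to maximize $\Lambda=\binom ms\min\{2^s,K\}$. By the symmetry of the binomial coefficients we may take $s\ge m/2$. Dropping $r+1$ coordinates of $d$ in (6) gives

$$D\le3^{r+1}(m+1)\Lambda. \tag{12}$$

Comparison with the term $\lceil m/2\rceil$ gives $\Lambda\ge n^92^m$. Put $\epsilon=n^7/\Lambda$ and $I=(0,\epsilon]$. Let $G$ be the set of $d\in\{-1,0,1\}^m$ with $|d|=s$, and let $\nu$ be the uniform probability measure on $G$. Then

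$$\epsilon|G|\ge n^7,\qquad\epsilon2^m\le n^{-2}.$$

Call an ordered pair $(x,y)$ *close* if $y-x\in G$ and $w\cdot(y-x)\in I\bmod1$. The number of close pairs with difference in a set $S$ is $R\,\nu_w(S)$, where

$$R=\epsilon|G|2^{m-s}=\frac{n^72^m}{\min\{2^s,K\}}\ge\frac{n^6N}{4K}.$$

Call a close pair *crowded* if some third point $z$ has $w\cdot(z-x)\in I\bmod1$. No three vertices of a cube are collinear. By the independence property, the expected number of crowded pairs is therefore at most $R\epsilon2^m\le R/n^2$.

We call $w$ *good* if

- at most $R/(32n)$ pairs are crowded, and
- $|\nu_w(\chi)-\nu(\chi)|\le n^{-2}$ for every monomial $\chi$ in $d_1,\dots,d_m$ of degree at most 2.

There are at most $n^2$ such monomials. By Markov's inequality, Chebyshev's inequality, and (11), $w$ fails to be good with probability at most $32/n+2/n<1/2$.

Let $w$ be good, put $\gamma=1/(8\sqrt m)$, and suppose $\|w'-w\|_2\ge\epsilon/\gamma$. Let $v$ be the unit vector in the direction of $w'-w$, and consider

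$$\phi(d)=(v\cdot d-\sqrt m)(v\cdot d+\gamma).$$

We have $\nu(\phi)=s/m-1/8\ge3/8$. The absolute values of the coefficients of $\phi$ sum to at most $4m$, so $\nu_w(\phi)\ge1/4$. Also $\phi\le4m$ on $G$, and $\phi(d)\le0$ unless $v\cdot d<-\gamma$. It follows that

$$\nu_w\{d:v\cdot d<-\gamma\}\ge\frac1{16n}.$$

Consequently at least $R/(32n)$ close, uncrowded pairs satisfy

$$(w'-w)\cdot(y-x)<-\epsilon. \tag{13}$$

Take such a pair. Since $|w\cdot(y-x)|<m$, there are $j,j'\in\{0,\dots,m\}$ with

$$0<(j'+w\cdot y)-(j+w\cdot x)\le\epsilon.$$

No value $j''+w\cdot z$ lies strictly between these two, as the pair is not crowded. Thus $\{(j,x,1),(j',y,0)\}$ is an edge of $\pi_w$. By (13), the ordering $\pi_{w'}$ lists the four points

$$(j',y,0),\quad(j',y,1),\quad(j,x,0),\quad(j,x,1)$$

in this order, so it does not contain that edge. Different pairs give different edges, and $R/(32n)\ge n^5N/(128K)$.

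Finally, choose good vectors greedily at mutual distance at least $\epsilon/\gamma$. Each choice excludes volume at most $(2\epsilon/\gamma)^m$, so we obtain at least $\frac12(\gamma/(2\epsilon))^m$ of them. By (12) and $D\le3^n$, this is at least $D^n2^{-O(n\log n)}$. ∎

Now $\theta\rho^2=(K-1)/N$. For distinct $\pi,\sigma\in\mathcal W$, Claims 2 and 3 give $u|A_\pi\cap A_\sigma|\le e^{-cn^5}$ with an absolute $c>0$. By (10),

$$\sum_{\sigma\in\mathcal W\setminus\{\pi\}}|A_\pi\cap A_\sigma|\le3^{n^2}Ne^{-cn^5}|A_\pi|\le\tfrac12|A_\pi|.$$

At least half of each $A_\pi$ thus belongs to no other such set. Hence $M(n,k)\ge\frac12|\mathcal W|\binom Nk$, which proves the lower bound in (7) when $K\ge n^{10}$.

### C. Nearly $N/2$ Thresholds

In the last case the sets $A_\pi$ may overlap substantially, and we need orderings with almost no edges in common.

We use the Hanson–Wright inequality [9, Theorem 1.1] in the following special case. If $X$ has independent, mean-zero entries bounded by 1, and $\Pi$ is an orthogonal projection of rank $r$, then

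$$\Pr\Bigl\{\bigl|\|\Pi X\|_2^2-\mathbf E\|\Pi X\|_2^2\bigr|>a\Bigr\}\le2e^{-c\min\{a^2/r,\ a\}}\qquad(a>0).$$

On integration, the $L^p$ norm of this deviation is at most $C(\sqrt{pr}+p)$ for $p\ge1$.

**Claim 4:** *There is a set $\mathcal V$ of at least $2^{n^2-O(n\log n)}$ orderings, any two of which share at most $N/n^{11}$ edges.*

*Proof:* Now take $w\in[0,1)^n$ and order $Q$ by $w\cdot x$. Put

$$\epsilon=\frac{4n^{12}}N,\qquad I=[-\epsilon,\epsilon],\qquad\kappa=\frac1{16n^{23}}.$$

Let $X$ be the difference of two independent uniform points of $Q$, and let $\nu$ be its distribution with the atom at 0 removed. Then $\sum\nu(d)^2\le(3/8)^n$, so the variance in (11) is at most $(3/4)^n$.

Fix an even $p=O(\log n)$ with $2^{-p}\le\kappa/2$. Call $w$ *good* if $|\nu_w(\chi)-\nu(\chi)|\le2^{-n/10}$ for every monomial $\chi$ of degree at most $2p$. This fails with probability at most $(n+1)^{2p}2^{n/5}(3/4)^n<1/2$. For good $w$, the total mass of $\nu_w$ is at most 2.

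We first show that, for good $w$, the measure $\nu_w$ puts little mass on subspaces. This plays the part of Odlyzko's lemma [10] in the theory of single thresholds. Choose an integer $r=O(p)$ with $C(\sqrt{pr}+p)\le r/4$. Given a subspace $V$ of dimension at most $n-r$, take an orthogonal projection $\Pi$ of rank $r$ that annihilates $V$, and put

$$\psi(d)=\bigl(1-2\|\Pi d\|_2^2/r\bigr)^p.$$

This polynomial is nonnegative and equals 1 on $V$. Since $\mathbf E\|\Pi X\|_2^2=r/2$, we have $\nu(\psi)\le2^{-p}$. The absolute values of its coefficients sum to at most $(1+2n^2)^p$. Therefore

$$\nu_w(V)\le\nu_w(\psi)\le2^{-p}+(1+2n^2)^p2^{-n/10}\le\kappa. \tag{14}$$

Fix a good $w$, and say that $w'$ *conflicts* with $w$ if their orderings share more than $N/n^{11}$ edges. All weighted sums lie in $[0,n]$. In either ordering, at most $n/\epsilon=N/(4n^{11})$ edges have a gap larger than $\epsilon$. A conflict thus provides at least $N/n^{11}$ ordered pairs $x\ne y$ with both $w\cdot(y-x)$ and $w'\cdot(y-x)$ in $I$. Writing $S=\{d:w'\cdot d\in I\bmod1\}$, we obtain

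$$\nu_w(S)\ge\frac{N/n^{11}}{2\epsilon N^2}=2\kappa.$$

Let $\ell=n-r$, and let $Z(w')$ be the sum of $\prod_i\nu_w(d_i)$ over all linearly independent $\ell$-tuples from $S$. If $w'$ conflicts with $w$, choosing the $d_i$ one at a time and using (14) gives $Z(w')\ge\kappa^\ell$. For uniform $w'$, the independence property gives $\mathbf EZ(w')\le2^\ell(2\epsilon)^\ell$. The vectors conflicting with $w$ therefore have volume at most

$$(4\epsilon/\kappa)^\ell=2^{-n^2+O(n\log n)}.$$

A greedy choice among the good vectors completes the proof. ∎

**Claim 5:** *Suppose $N/4\le k\le N/2$ and $K\le n^{10}$. For a nonempty set $J\subseteq\{0,\dots,N-1\}$, let $q=P_\pi\{c_\pi\in J\}$, and let $L$ be the maximum of $2^NP_\pi(f)$ subject to $c_\pi(f)\in J$. Neither depends on $\pi$. The fraction of all functions $f$ with $c_\pi(f)\in J$ for some $\pi\in\mathcal V$ is at least*

$$\frac{q^2}{L/|\mathcal V|+1+o(1)}.$$

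*Proof:* Let $f$ be uniform and put $L_\pi=2^NP_\pi(f)$. For distinct $\pi,\sigma\in\mathcal V$, form the multigraph with edges $E_\pi$ and $E_\sigma$. Expanding (9), as in the high-temperature expansion of the Ising model, gives

$$\mathbf EL_\pi L_\sigma=\sum_\Gamma\rho^{|\Gamma|},$$

where $\Gamma$ runs over the edge sets in which every degree is even.

Each such set is an edge-disjoint union of cycles, so the sum is at most the product of $1+\rho^{|C|}$ over all cycles $C$. There are at most $N/n^{11}$ cycles of length 2, and at most $4^jN$ of length $j$. Since $\rho^2N\le4K\le4n^{10}$,

$$\mathbf EL_\pi L_\sigma\le\exp\Bigl(\frac{\rho^2N}{n^{11}}+N\sum_{j\ge3}(4\rho)^j\Bigr)=1+o(1).$$

The variable $Y=|\mathcal V|^{-1}\sum_{\pi\in\mathcal V}L_\pi\mathbf 1[c_\pi\in J]$ has $\mathbf EY=q$ and $\mathbf EY^2\le L/|\mathcal V|+1+o(1)$. Now use $\Pr\{Y>0\}\ge(\mathbf EY)^2/\mathbf EY^2$. ∎

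Taking $J=\{k\}$, we have $q\ge1/N$ and $L=2^Nu$. With (10), this yields

$$M(n,k)\ge\frac1{3N^2}\min\left\{2^N,\ |\mathcal V|\binom Nk\right\}.$$

Here $D^n\le(NK)^n=2^{n^2+O(n\log n)}$. The lower bound in (7) is now proved in all three cases.

## IV. UPPER BOUND

Since $M(n,k)\le2^N$, we need only show that $M(n,k)\le\binom NkD^n2^{O(n\log n)}$. This is immediate for $k=N/2$, because $D\ge N$.

For $k\le N/4$, it suffices to choose the cuts before the weights. Only the differences that involve a cut then matter.

**Claim 6:** *If $k\le N/4$, then $M(n,k)\le4(k+1)\binom Nk(4D)^n$.*

*Proof:* Suppose $f$ changes sign at most $k$ times in the ordering given by $w$. Let $Y$ be the set of points immediately preceding a change. Then

$$f(x)=\pm(-1)^{\#\{y\in Y:\ w\cdot(x-y)>0\}}.$$

Fix $Y$. Each $y$ gives $\binom ns$ differences $x-y$ with $s$ nonzero entries, and only $2^s\binom ns$ such differences exist. Since $k\le4K$, the number of distinct differences $x-y$ with $x\in Q$ and $y\in Y$ is at most

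$$\sum_s\binom ns\min\{2^s,k\}\le4D.$$

By (8), the signs of $w$ on these differences form at most $2(4D)^n$ patterns. There are at most $(k+1)\binom Nk$ sets $Y$, and two choices of overall sign. ∎

For the rest of this section let $N/4\le k<N/2$. Then

$$0<\rho\le\tfrac12,\qquad\lambda=\ln\frac{1+\rho}{1-\rho}\le3\rho,\qquad\rho^2N\le4K.$$

We group similar orderings by a weighted form of the random sampling argument for $\epsilon$-nets [11]. We then show that a whole group realizes few more functions than one of its members.

**Claim 7:** *The orderings can be divided into at most $2(24n^4D)^n$ classes so that $|E_\pi\setminus E_\sigma|\le2/(n\rho)^2$ whenever $\pi$ and $\sigma$ are in the same class.*

*Proof:* Select each nonzero difference $d$ independently with probability

$$\min\{1,\ 3n^4\rho^22^{n-|d|}\}.$$

By (6), the expected number selected is at most $12n^4D$.

The number of pairs of points that $w$ and $w'$ place in opposite order is the sum of $2^{n-|d|}$ over all $d$ with $w\cdot d>0>w'\cdot d$. If this sum exceeds $(n\rho)^{-2}$, the probability that none of these $d$ is selected is at most $e^{-3n^2}$. There are at most $9^{n^2}$ pairs of orderings, and $9^{n^2}e^{-3n^2}<1/2$. Hence some selection of at most $24n^4D$ differences separates every pair of orderings with more than $(n\rho)^{-2}$ inversions.

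Classify the orderings by their signs on the selected differences, and apply (8). Two lists in one class are related by at most $(n\rho)^{-2}$ adjacent transpositions. Each transposition removes at most two edges. ∎

**Claim 8:** *For each class $\mathcal C$, at most $e^93^n/u$ functions $f$ satisfy $c_\sigma(f)\le k$ for some $\sigma\in\mathcal C$.*

*Proof:* Fix $\pi\in\mathcal C$, and put $\Delta_\sigma=c_\pi-c_\sigma$. If $c_\sigma(f)\le k$, then (9) gives $P_\pi(f)e^{\lambda\Delta_\sigma(f)}\ge u$. The number of functions in question is therefore at most

$$\frac1u\,\mathbf E_\pi\max_{\sigma\in\mathcal C}e^{\lambda\Delta_\sigma}\le\frac1u\Bigl(\sum_{\sigma\in\mathcal C}\mathbf E_\pi e^{n\lambda\Delta_\sigma}\Bigr)^{1/n}. \tag{15}$$

Fix $\sigma$, and let $\delta=|E_\pi\setminus E_\sigma|=|E_\sigma\setminus E_\pi|$. Condition on the value of $f$ at one point and on its pattern of sign changes on $E_\pi\cap E_\sigma$. There remain $2^\delta$ functions. Both paths are spanning trees. These functions thus correspond bijectively to the patterns of changes on $E_\pi\setminus E_\sigma$, and also to those on $E_\sigma\setminus E_\pi$.

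Let $X+\delta/2$ and $Y+\delta/2$ be the numbers of changes on these two sets, so that $\Delta_\sigma=X-Y$. Under the uniform distribution on the $2^\delta$ functions, each of $X$ and $Y$ is a sum of $\delta$ independent, equally likely values $\pm\frac12$. Relative to this distribution, the conditional density of $P_\pi$ is

$$e^{-\lambda X}/\cosh^\delta(\lambda/2)\le e^{-\lambda X}.$$

By the Cauchy–Schwarz inequality, the conditional expectation of $e^{n\lambda\Delta_\sigma}$ is at most

$$\mathbf E\,e^{(n-1)\lambda X-n\lambda Y}\le\bigl(\cosh((n-1)\lambda)\cosh(n\lambda)\bigr)^{\delta/2}\le e^{n^2\lambda^2\delta/2}\le e^9.$$

Insert this and $|\mathcal C|\le3^{n^2}$ into (15). ∎

Combining Claims 7 and 8 with (10), we get

$$M(n,k)\le4e^9N\binom Nk(72n^4D)^n.$$

This completes the proof of (7), and hence of the theorem.

## V. DISCUSSION

Table I expresses the exponent directly in terms of $k$. The entries are accurate to $O(1/n)$.

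**TABLE I. The exponent for binary inputs**

| Number of thresholds $k$ | Exponent $\alpha$ |
|---|---|
| $N^b$, $\ 0\le b\le1/2$ | $1+b$ |
| $N^b$, $\ 1/2\le b\le2/3$ | $b+H(b)$ |
| from $N^{2/3}$ to $N/2-N^{5/6}$ | $\log_23$ |
| $N/2-N^b$, $\ 3/4\le b\le5/6$ | $2b-1+H(2b-1)$ |
| $N/2-N^b$, $\ 1/2<b\le3/4$ | $2b$ |

The proofs suggest the following informal picture. An element can tell two orderings apart once they differ in about $N/K$ edges. Adding thresholds at first improves this resolution, so each weight carries more information. The gain slows at $k=N^{1/2}$, where the differences seen from the various cuts begin to repeat. It stops at $k=N^{2/3}$, where the typical differences, those with $2n/3$ nonzero entries, are all seen. Near $N/2$ the functions look almost random along the ordering, and the resolution is lost again.

This last effect decides how many thresholds a typical function needs. The bound (1) shows only that almost every $f$ has $\tau(f)\ge N/2-(n+o(n))\sqrt{(N/2)\ln3}$. The correct constant is $\ln2$.

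**Corollary:** *All but a fraction $o(1)$ of the Boolean functions of $n$ variables satisfy*

$$\tau(f)=2^{n-1}-\bigl(n+O(\log n)\bigr)\sqrt{2^{n-1}\ln2}.$$

*Proof:* Write $k=N/2-a\sqrt N$ with $a=\Theta(n)$, and put $a_0=n\sqrt{(\ln2)/2}$. Then $K=\Theta(n^2)$, $\lambda=O(n/\sqrt N)$, and

$$\ln\binom Nk=N\ln2-2a^2+O(n).$$

By the theorem,

$$M(n,k)/2^N\le\exp\bigl(2a_0^2-2a^2+O(n\log n)\bigr).$$

This tends to 0 for $a=a_0+C\log n$, if $C$ is a large constant. Here and below $k$ is rounded to an integer.

Next take $a=a_0-C\log n$, and apply Claim 5 with $J$ the set of integers within $\sqrt N\log n$ of $k$. Chebyshev's inequality gives $q\to1$. By (9) and (10),

$$\frac L{|\mathcal V|}\le\frac{2^Nu\,e^{\lambda\sqrt N\log n}}{|\mathcal V|}\le\exp\bigl(2a^2-2a_0^2+O(n\log n)\bigr),$$

which tends to 0 for large $C$. Almost every $f$ therefore has $\tau(f)\le k+\sqrt N\log n$. ∎

We have not determined the term of order $n\log n$ in (5). For $k=1$ it is $-n\log_2n$ by [4]. For general $k$, the polynomial factors lost in Sections III and IV would have to be recovered.

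## VI. SUMMARY

For binary inputs and every $1\le k\le N/2$, the number of functions realizable with at most $k$ thresholds is $\min\{2^N,\binom NkN^{\alpha n}\}$ up to a factor $2^{O(n\log n)}$, with $\alpha$ given by (3) and (4). The exponent $\log_23$ of [1] is attained from $k\approx N^{2/3}$ to $k\approx N/2-N^{5/6}$, and the true exponent decreases to 1 on both sides of this range. The same analysis locates the least number of thresholds for almost every Boolean function to within $O(2^{n/2}\log n)$.
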